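# Asymptotically Optimal Codes for Generalized Bradley-Terry Models and Multi-class Probability Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Bradley-Terry model recovers a probability vector on $k$ classes from comparisons between disjoint teams of classes. This paper asks which comparisons to make when they are chosen in advance and all cost the same. We measure a code by the fraction of the Fisher information of a class label that one comparison retains, in the worst case over all positive probability vectors and all directions. We prove that the best possible fraction is asymptotic to $(2\ln2-1)/\ln k$, and we give a simple code that attains at least this value for every $k$. The one-against-one, one-against-the-rest, dense and sparse codes all retain $O(1/k)$. We determine, up to logarithmic factors, how many columns a nearly optimal coding matrix needs. The same fraction governs, up to a constant, how much arbitrary errors of binary classifiers are amplified in the multi-class estimate. For independent games drawn from the new code, a one-pass algorithm matches the usual risk bound for observed labels up to logarithmic factors. We also find the sharp constant for games among a fixed number of teams in which only the winner is observed.

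**Keywords:** Bradley-Terry model, Probability estimates, Error correcting output codes, Optimal design, Fisher information

## 1. Introduction

Huang, Weng and Lin (2006) extended the model of Bradley and Terry (1952) from individuals to teams. Let $\mathbf p$ be a positive probability vector on $\{1,\dots,k\}$ and write $p(D)=\sum_{j\in D}p_j$. For disjoint nonempty teams $A$ and $B$, their model is

$$P(A\text{ beats }B)=\mu_{A,B}(\mathbf p)\equiv\frac{p(A)}{p(A\cup B)}. \tag{1}$$

In sports, $p_j$ is the skill of player $j$. In classification, it is the probability that an instance belongs to class $j$. The pair $(A,B)$ is then a column of an error correcting output code (Dietterich and Bakiri, 1995; Allwein et al., 2001), and a binary classifier estimates (1). Fitting the model generalizes the pairwise coupling of Hastie and Tibshirani (1998).

Huang et al. take the code as given. In their simulations, none of four standard codes was best throughout. Dense and sparse random codes did poorly when many classes had similar probabilities, and one-against-one suffered when a few classes dominated. Since the code must be chosen before $\mathbf p$ is known, one would like a code that is good for every $\mathbf p$.

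This paper finds such a code and shows that no other is asymptotically better. Our benchmark is a *label*, that is, one draw from $\mathbf p$. We ask how many comparisons supply as much Fisher information as one label, at every $\mathbf p$ and in every direction. For the best code the answer lies between

$$\frac{\ln k-1}{2\ln2-1}\qquad\text{and}\qquad\frac{\ln k}{2\ln2-1}\approx2.589\ln k .$$

These bounds differ by less than three comparisons for every $k$. Each of the four standard codes needs at least a constant multiple of $k$ comparisons, so the improvement is exponential. In the new code, a comparison involves $t$ classes with probability roughly proportional to $1/t$.

Several earlier lines of work are related. Design for the original Bradley-Terry model is studied by Graßhoff and Schwabe (2008) and Shah et al. (2016). Chierichetti et al. (2026) study the query complexity of learning multinomial logits. In these works the competitors are individuals. Barnes et al. (2020) bound the Fisher information of a quantized label, and their one-bit case corresponds to columns that involve all classes. Much of the theory of output codes, from Allwein et al. (2001) to Kumoi et al. (2026), concerns classification error rather than probabilities.

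The closest earlier idea is in distribution testing. Kamath and Tzamos (2019) query random sets of geometrically spaced sizes, and Acharya et al. (2018) prove a logarithmic lower bound for nonadaptive queries by hiding the relevant scale. Our construction and our converse share these two ideas. In those papers, however, a query returns a whole element of the set, and the task is a particular hypothesis test. Here a query returns one bit, the guarantee covers every direction at every $\mathbf p$, and the constant is exact. To our knowledge, even the order of the optimal fraction was not previously known.

Section 2 defines the criterion and the code, and Section 3 proves optimality. Section 4 treats the length of the coding matrix. Section 5 gives non-asymptotic guarantees for probability estimates. Section 6 contains two extensions, and Section 7 concludes. Longer proofs are in the appendices.

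## 2. Codes and Their Efficiency

A *column* is a pair $(A,B)$ of disjoint nonempty subsets of $\{1,\dots,k\}$, where $k\ge2$. We always write $S=A\cup B$. A *code* is a probability distribution $w$ on columns. A coding matrix with $m$ columns is the code that gives each of them weight $1/m$. In one *game*, a column is drawn from $w$, and we observe the column and a winner generated by (1). All probability vectors on the classes are assumed positive.

### 2.1 The Information in One Comparison

Given $f\in\mathbb R^k$, move $\mathbf p$ along the curve $p_j(\epsilon)\propto p_j\exp(\epsilon f_j)$. These curves cover all directions in the simplex. A label has Fisher information $\operatorname{Var}_{\mathbf p}f$ about $\epsilon$ at $\epsilon=0$. With $f_D=\sum_{j\in D}p_jf_j/p(D)$, the outcome of a comparison has information

$$J=J_{A,B}(\mathbf p,f)=\frac{p(A)p(B)}{p(S)^2}(f_A-f_B)^2 . \tag{2}$$

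We define

$$\operatorname{eff}(w,\mathbf p)=\inf_{f\text{ nonconstant}}\frac{E_wJ}{\operatorname{Var}_{\mathbf p}f},\qquad \operatorname{eff}(w)=\inf_{\mathbf p}\operatorname{eff}(w,\mathbf p).$$

This is a standardized maximin criterion in the spirit of Dette (1997). The information matrix of $n/\operatorname{eff}(w)$ games dominates that of $n$ labels at every $\mathbf p$. The games therefore give an efficient asymptotic variance at least as small for every smooth function of $\mathbf p$.

It is useful to express (2) through

$$V(D)=\min_{z\in\mathbb R}\sum_{j\in D}p_j(f_j-z)^2=\frac1{p(D)}\sum_{i,j\in D,\ i<j}p_ip_j(f_i-f_j)^2, \tag{3}$$

with $V(\emptyset)=0$. The function $V$ increases with $D$, and its value on the full set is $\operatorname{Var}_{\mathbf p}f$. The decomposition of variance gives

$$p(S)J=V(S)-V(A)-V(B)\le\operatorname{Var}_{\mathbf p}f . \tag{4}$$

We set $J=0$ if a team is empty, so that (4) holds in that case too.

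### 2.2 The Harmonic Code

For $0<\rho\le1$, place each class independently in $A$, in $B$, or in neither, with probabilities $\rho/2$, $\rho/2$ and $1-\rho$. Write $E_\rho$ for the resulting expectation. We mix the densities $\rho$ by the measure

$$\lambda(d\rho)=\frac{d\rho}{\rho}\ \text{ on }(0,1),\quad\text{plus a point mass }\tfrac13\text{ at }\rho=1.$$

The *harmonic code* $w^*$ is this mixture, restricted to the event that both teams are nonempty and then normalized. Since $\int_0^1\binom kt\rho^{t-1}(1-\rho)^{k-t}d\rho=1/t$, the normalizing constant is

$$Z_k=\sum_{t=2}^k\frac{1-2^{1-t}}t+\frac{1-2^{1-k}}3,\qquad \frac5{12}\le Z_k\le\frac14+\ln\frac k2+\frac13<\ln k. \tag{5}$$

The same integral shows that the following procedure samples from $w^*$.

**Algorithm 1**

1. Choose among the options $t=2,\dots,k$, with weights $1/t$, and one extra option $t=k$, with weight $1/3$.
2. Choose $t$ classes uniformly. Assign each to $A$ or $B$ by a fair coin.
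3. If a team is empty, return to step 1.
4. Record $\rho=1$ if the extra option was chosen. Otherwise draw $\rho$ from the Beta$(t,k-t+1)$ distribution.

The recorded density is used only in Section 5.2.

## 3. Optimality of the Harmonic Code

For integers $g\ge2$, define

$$c_g=\frac{g\ln g}{g-1}-1 .$$

Thus $c_2=2\ln2-1$ and $c_k>\ln k-1$.

**Theorem 1** *For every $k\ge2$,*

$$\frac{c_2}{\ln k}\le\operatorname{eff}(w^*)\le\sup_w\operatorname{eff}(w)\le\frac{c_2}{c_k}.$$

The theorem follows from two lemmas. The first remains true when comparisons among classes of very small total probability are discounted, a fact we need in Section 4.

**Lemma 2** *For all $\mathbf p$ and $f$,*

$$\int E_\rho\big[\min\{1,k\,p(S)\}\,J\big]\,\lambda(d\rho)\ge c_2\operatorname{Var}_{\mathbf p}f .$$

The proof is in Appendix A. The difficulty lies in the random denominators of (2). We bound $1/p(S)$ from below by the expected position of the first member of $S$ in a random ranking of the classes. After this replacement, the average over columns can be computed exactly for every $\mathbf p$.

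**Lemma 3** *For every code $w$ and every $y\ge0$, with $t=|S|$,*

$$\operatorname{eff}(w)\,\frac{k(k-1)}{(1+y)(k+y)^2}\le E_w\frac{t^2}{(t+y)^2(t+2y)} . \tag{6}$$

The proof is in Appendix B. It uses vectors in which one class is $1+y$ times as likely as each of the others.

Lemma 2 and (5) give the lower bound of Theorem 1. For the upper bound, integrate (6) over $y\in(0,\infty)$. Partial fractions give, for every $t>0$ and $g\ge2$,

$$\int_0^\infty\frac{k(k-1)\,dy}{(1+y)(k+y)^2}=c_k,\qquad \int_0^\infty\frac{(g-1)t^2\,dy}{(t+y)^2(t+gy)}=c_g . \tag{7}$$

Taking $g=2$ yields $\operatorname{eff}(w)c_k\le c_2$, which proves Theorem 1.

Lemma 3 also shows why the standard codes fall short. Setting $y=0$ and $y=k$ gives the following bounds.

**Corollary 4** *For every code,*

$$\operatorname{eff}(w)\le\min\left\{\frac k{k-1}E_w\frac1{|S|},\ \frac6{k^2}E_w|S|^2\right\}.$$

The table lists the consequences. For the two random codes, the bounds apply to the full distribution of columns, so they are not an effect of drawing too few.

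| Code | Classes per column | Efficiency |
|---|---|---|
| one-against-one | $2$ | at most $24/k^2$ |
| one-against-the-rest, dense | $k$ | at most $1/(k-1)$ |
| sparse | about $k/2$ | $O(1/k)$ |
| any code with a single column size | fixed | at most $3k^{-2/3}$ |
| harmonic | all sizes | at least $c_2/\ln k$ |

The fourth row uses $\min\{2/t,\,6t^2/k^2\}\le(24/k^2)^{1/3}$. Large columns fail at the uniform vector, and small columns fail when one class dominates. This agrees with the simulations described in Section 1.

## 4. The Length of the Coding Matrix

The harmonic code has exponentially many columns, but a small random sample of them is nearly as good.

**Theorem 5** *Let $0<\delta,\eta<1$, and let $w_m$ be a coding matrix with $m$ columns drawn independently from $w^*$.*

1. *Fix $\mathbf p$. If $m\ge6\delta^{-2}k\ln k\,\ln(k/\eta)$, then $\operatorname{eff}(w_m,\mathbf p)\ge(1-\delta)c_2/\ln k$ with probability at least $1-\eta$.*
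2. *There is an absolute constant $C$ such that, if $m\ge C\delta^{-2}k^2\ln k\,\ln(k/\delta)$, then $\operatorname{eff}(w_m)\ge(1-\delta)c_2/\ln k$ with probability at least $1-e^{-k}$.*
3. *Every code $w$ supported on $m$ columns, with any weights, has $\operatorname{eff}(w)\le32\sqrt{m\ln(2m)}/k$.*

The proof is in Appendix C. Each column contributes information of rank one, so $k-1$ columns are necessary in part 1. By part 3, efficiency of order $1/\ln k$ at all $\mathbf p$ simultaneously requires $\Omega(k^2/\ln^3k)$ columns. For fixed $\delta$ and $\eta$, both lengths are therefore optimal up to logarithmic factors.

Part 3 also covers trees of binary classifiers. Beygelzimer et al. (2009) bound the error of a tree on a given class by the errors along the path to that class. Our criterion fixes the weights of the columns in advance. Under it, a tree has $k-1$ columns and hence efficiency $O(\sqrt{(\ln k)/k})$.

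## 5. Multi-class Probability Estimates

Fisher information describes small perturbations. In this section we obtain guarantees for errors of any size. Write $H^2(\mathbf p,\mathbf q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, and write KL for the Kullback-Leibler divergence. When the arguments of $H^2$ or KL are numbers in $[0,1]$, they stand for Bernoulli distributions.

### 5.1 Arbitrary Errors in the Binary Classifiers

In model (1), a local lower bound on information implies a global one at the cost of a factor of two.

**Theorem 6** *For every code $w$ and all $\mathbf p,\mathbf q$,*

$$E_wH^2\big(\mu_{A,B}(\mathbf p),\mu_{A,B}(\mathbf q)\big)\ge\tfrac12\operatorname{eff}(w)\,H^2(\mathbf p,\mathbf q).$$

The proof is in Appendix D. Now suppose that the classifier for column $(A,B)$ reports a number $r_{A,B}\in[0,1]$. We assume nothing about its error. In particular, errors of different classifiers may be dependent. With column weights $w$, the objective of Huang et al. (2006, Eq. 16) is

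$$D_r(\mathbf q)=E_w\mathrm{KL}\big(r_{A,B}\,\|\,\mu_{A,B}(\mathbf q)\big).$$

At the true vector $\mathbf p$, it is the average error of the classifiers.

**Corollary 7** *Let $\operatorname{eff}(w)>0$. For all $r$, $\mathbf p$ and $\hat{\mathbf p}$,*

$$H^2(\hat{\mathbf p},\mathbf p)\le\frac{4\big(D_r(\hat{\mathbf p})+D_r(\mathbf p)\big)}{\operatorname{eff}(w)}. \tag{8}$$

*Conversely, if any rule $r\mapsto\hat{\mathbf p}(r)$ satisfies $H^2(\hat{\mathbf p}(r),\mathbf p)\le KD_r(\mathbf p)$ for all $r$ and $\mathbf p$, then $K\ge1/(2\operatorname{eff}(w))$.*

Inequality (8) follows from Theorem 6, the triangle inequality for $H$, and $H^2\le\mathrm{KL}$. For the converse, let $r=\mu(\mathbf q)$. Since $D_r(\mathbf q)=0$, the rule must return $\mathbf q$. Now take $\mathbf q=\mathbf p(\epsilon)$ as in Section 2.1. As $\epsilon\to0$,

$$H^2(\mathbf q,\mathbf p)=\tfrac14\epsilon^2\operatorname{Var}_{\mathbf p}f+o(\epsilon^2),\qquad D_r(\mathbf p)=\tfrac12\epsilon^2E_wJ+o(\epsilon^2).$$

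Hence $\operatorname{Var}_{\mathbf p}f\le2KE_wJ$ for all $\mathbf p$ and $f$, as claimed.

For the harmonic code, any estimate that fits the reports at least as well as the truth thus satisfies

$$H^2(\hat{\mathbf p},\mathbf p)\le21\ln k\cdot D_r(\mathbf p).$$

No code and no decoding rule can improve the order $\ln k$. With any of the four standard codes, every rule has an amplification factor $K=\Omega(k)$.

The function $D_r$ need not be convex, and we do not claim that the iteration of Huang et al. finds its global minimum. However, (8) applies to whatever vector that iteration returns, and $D_r(\hat{\mathbf p})$ can be computed.

### 5.2 A One-pass Procedure for Independent Games

Suppose that we observe $n\ge2$ independent games from the harmonic code, with their recorded densities. Put $L=2+\ln(kn^2)$ and $\tau=192Z_kL^2/n$. Define the step size

$$\theta(\rho)=\begin{cases}0,&\rho<\tau,\\ \tau/\rho,&\tau\le\rho<1,\\ 3\tau,&\rho=1.\end{cases}$$

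**Algorithm 2**

1. Set $q_j=1/k$ for all $j$. If $\tau>1/3$, return $\hat{\mathbf p}=\mathbf q$.
2. For each game in turn, with winning team $W$ and $\theta=\theta(\rho)$:

   (a) For all $j\in S$ simultaneously, set
   $$q_j\leftarrow\frac{q_j}{1+\theta}\left(1+\theta\,\frac{q(S)}{q(W)}\mathbf 1\{j\in W\}\right).$$

   (b) For all $j$, set $q_j\leftarrow(1-n^{-2})q_j+n^{-2}/k$.
3. Return $\hat{\mathbf p}=\mathbf q$.

Step 2(a) moves mass from the losers to the winners and preserves $q(S)$. It resembles recursive EM (Titterington, 1984), with a step size that depends on the density. Repeated applications of step 2(b) have a closed form, so they can be postponed until a class next plays. The total cost is then $O(k+\sum|S|)$ arithmetic operations, where the sum is over the games.

**Theorem 8** *There is an absolute constant $C$ such that, for all $k,n\ge2$ and every $\mathbf p$, the output of Algorithm 2 satisfies*

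$$E\,\mathrm{KL}(\mathbf p\,\|\,\hat{\mathbf p})\le C\ln^5(kn)\sum_{j=1}^k\min\{p_j,1/n\}.$$

The proof is in Appendix E. For comparison, the usual bound on the expected $H^2$ error of the empirical frequencies of $n$ labels is $2\sum_j\min\{p_j,1/n\}$. If $s$ classes carry all but $s/n$ of the mass, Theorem 8 gives the risk $O(s\ln^5(kn)/n)$. Neither the code nor the algorithm needs to know $s$, and $n$ may be much smaller than $k$. We have not optimized the constants or the logarithmic factors in this theorem.

## 6. Extensions

### 6.1 Multiple Team Comparisons

Suppose that a game may involve up to $g$ disjoint teams $A_1,\dots,A_g$, with union $S$. Team $A_i$ wins with probability $p(A_i)/p(S)$, and only the winner is observed. This is the first stage of the ranking model in Section 7.4 of Huang et al. (2006). The information of such a game is

$$J=\sum_i\frac{p(A_i)}{p(S)}(f_{A_i}-f_S)^2,$$

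where empty teams are omitted. Efficiency is defined as before.

**Theorem 9** *For $2\le g\le k$, the supremum of the efficiencies of codes with at most $g$ teams per game lies between $c_g/\ln(gk)$ and $c_g/c_k$.*

The proof is in Appendix F. The optimal efficiency is therefore asymptotic to $c_g/\ln k$ whenever $\ln g=o(\ln k)$.

### 6.2 Codes Tailored to One Vector

The factor $\ln k$ in Theorem 1 arises because one code must serve all $\mathbf p$. Binary outcomes alone cost only a constant factor.

**Proposition 10** *For every $\mathbf p$ there is a two-team code $w$ with $\operatorname{eff}(w,\mathbf p)\ge1/10$.*

The proof is in Appendix G.

## 7. Discussion and Conclusions

We have determined, to within three comparisons, how many nonadaptive team comparisons are needed to match the Fisher information of one label in the worst case. The harmonic code achieves this by mixing all team sizes, whereas every code with a single column size loses a power of $k$. The same efficiency controls how classifier errors pass into multi-class probability estimates.

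Our criterion charges the same for every comparison. It does not model the fact that some binary classifiers are cheaper or easier to train than others, and we report no experiments. It remains open to remove the logarithmic gaps in Theorems 5 and 8, and to find the optimal constant when the complete ranking of $g$ teams is observed.

## Appendix A. Proof of Lemma 2

Independently of the column, draw the classes one at a time without replacement, each time with probability proportional to $p_j$ (Plackett, 1975). Let $R_s$ be the set that remains after $s$ draws, with $R_s=\emptyset$ for $s\ge k$. Put $v_s=EV(R_s)$. Since $V$ is monotone,

$$\operatorname{Var}_{\mathbf p}f=v_0\ge v_1\ge\cdots,\qquad v_s=0\ \text{ for }s\ge k-1.$$

Let $D$ be nonempty. Given the first $s$ draws, the probability that draw $s+1$ is the first to fall in $D$ is $\mathbf 1\{D\subseteq R_s\}\,p(D)/p(R_s)$. Exactly one draw is the first to do so. Hence, on the event $D\subseteq R_l$,

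$$E\left[\sum_{s=l}^{k-1}\frac{\mathbf 1\{D\subseteq R_s\}}{p(R_s)}\ \middle|\ \text{first }l\text{ draws}\right]=\frac1{p(D)}. \tag{9}$$

For nonempty $S$, define

$$\kappa(S)=E\sum_{l=0}^{k-1}\mathbf 1\{S\subseteq R_l\},$$

and put $\kappa(\emptyset)=0$. This is the expected position of the first member of $S$. From (9) with $l=0$ and from $p(R_s)\le1$, we get $\kappa(S)\le\min\{k,1/p(S)\}$. It is therefore enough to prove

$$\int E_\rho[\kappa(S)p(S)J]\,\lambda(d\rho)\ge c_2v_0. \tag{10}$$

For nonempty $D\subseteq S$, multiply (9) by $\mathbf 1\{S\subseteq R_l\}$, sum over $l$ and take expectations. This gives

$$\frac{\kappa(S)}{p(D)}=E\sum_{0\le l\le s<k}\frac{\mathbf 1\{S\subseteq R_l,\ D\subseteq R_s\}}{p(R_s)}.$$

Together with (3), it yields

$$\kappa(S)V(D)=E\sum_{0\le l\le s<k}\frac1{p(R_s)}\sum_{i,j\in R_s,\ i<j}p_ip_j(f_i-f_j)^2\,\mathbf 1\{i,j\in D,\ D\subseteq R_s,\ S\subseteq R_l\}, \tag{11}$$

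which also holds for empty $D$.

Now fix the ranking and a pair $i,j\in R_s$, and average the indicator in (11) over the column.

- For $D=S$, both $i$ and $j$ must be in $S$, and the first $s$ classes must be outside it. The probability is $\rho^2(1-\rho)^s$.
- For $D=A$, both $i$ and $j$ must be in $A$, the first $l$ classes must be outside $S$, and the next $s-l$ must be outside $A$. The probability is $(\rho/2)^2(1-\rho)^l(1-\rho/2)^{s-l}$. The case $D=B$ is the same.

These probabilities depend on neither the pair nor the ranking. The remaining sum over pairs, divided by $p(R_s)$, is $V(R_s)$. Using (4) and summing the geometric series in $l$, we obtain the identity

$$E_\rho[\kappa(S)p(S)J]=\sum_{s\ge0}b_s(\rho)v_s, \tag{12}$$

where

$$b_s(\rho)=(s+1)\rho^2(1-\rho)^s-\rho\big[(1-\rho/2)^{s+1}-(1-\rho)^{s+1}\big].$$

Only finitely many terms in (12) are nonzero.

The continuous part of $\lambda$ gives the coefficients

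$$\beta_s\equiv\int_0^1b_s(\rho)\frac{d\rho}\rho=\frac1{s+2}-\frac{2(1-2^{-s-2})-1}{s+2}=\frac{2^{-s-1}}{s+2},$$

and $\sum_{s\ge0}\beta_s=2\ln2-1=c_2$. At the point mass we have $b_s(1)=\mathbf 1\{s=0\}-2^{-s-1}$, so there (12) equals $\sum_{s\ge1}2^{-s-1}(v_0-v_s)$.

Finally, $2^{-s-1}/3\ge\beta_s$ for $s\ge1$, and $v_0-v_s\ge0$. The left side of (10) is thus

$$\sum_{s\ge0}\beta_sv_s+\frac13\sum_{s\ge1}2^{-s-1}(v_0-v_s)\ \ge\ \sum_{s\ge0}\beta_sv_s+\sum_{s\ge0}\beta_s(v_0-v_s)=c_2v_0 .$$

## Appendix B. Proof of Lemma 3

For each class $j$, let $\mathbf p^{(j)}$ give probability $(1+y)/(k+y)$ to $j$ and $1/(k+y)$ to every other class. Let $f^{(j)}$ be the indicator of $j$. Its variance under $\mathbf p^{(j)}$ is $(1+y)(k-1)/(k+y)^2$.

Fix a column with $|S|=t$. If $j\notin S$, its information at $(\mathbf p^{(j)},f^{(j)})$ is zero. If $j$ is in a team of size $a$, then (2) gives

$$J=\frac{(a+y)(t-a)}{(t+y)^2}\left(\frac{1+y}{a+y}\right)^2 .$$

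Summing over $j$,

$$\sum_jJ_{A,B}(\mathbf p^{(j)},f^{(j)})=\frac{(1+y)^2}{(t+y)^2}\sum_{\text{teams}}\frac{a(t-a)}{a+y}. \tag{13}$$

The function $a(t-a)/(a+y)=(t+y)a/(a+y)-a$ is concave in $a>0$. The two team sizes add up to $t$, so the last sum is at most its value at $a=t/2$, which is $t^2/(t+2y)$. Apply the definition of $\operatorname{eff}(w)$ to each $j$ and add:

$$\operatorname{eff}(w)\frac{k(k-1)(1+y)}{(k+y)^2}\le(1+y)^2E_w\frac{t^2}{(t+y)^2(t+2y)}.$$

Dividing by $(1+y)^2$ gives (6).

## Appendix C. Proof of Theorem 5

Put $\gamma=c_2/\ln k$ and $\tilde J=\min\{1,kp(S)\}J$. By (4), (5) and Lemma 2,

$$0\le\tilde J\le\min\{J,\ k\operatorname{Var}_{\mathbf p}f\},\qquad E_{w^*}\tilde J\ge\gamma\operatorname{Var}_{\mathbf p}f. \tag{14}$$

**Part 1.** We use the matrix Chernoff bound (Tropp, 2012). Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $R$, and that the mean of their sum has smallest eigenvalue $M$. Then the smallest eigenvalue of the sum is below $(1-\delta)M$ with probability at most $d\exp(-\delta^2M/(2R))$.

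For fixed $\mathbf p$, $\tilde J$ is a positive semidefinite quadratic form on the space of $f$ modulo constants. Give this space the squared norm $\operatorname{Var}_{\mathbf p}f$. By (14), the bound applies with $d=k-1$, $R=k$ and $M\ge m\gamma$. The failure probability is at most $k\exp(-\delta^2m\gamma/(2k))$, which is at most $\eta$ because $2/c_2<6$. The claim follows from $J\ge\tilde J$.

**Part 2.** Normalize $\operatorname{Var}_{\mathbf p}f=1$ and let $F=\min\{J,k\}/k$, a function of the column with values in $[0,1]$. By (14), $E_{w^*}F\ge\gamma/k$. For $0\le u<1$, the condition $F>u$ is

$$\Big(p(B)\sum_{j\in A}p_jf_j-p(A)\sum_{j\in B}p_jf_j\Big)^2>ku\,p(A)p(B)p(S)^2 .$$

For each column, this is a polynomial inequality of degree at most six in the $2k+1$ variables $(\mathbf p,f,u)$.

We use two standard facts.

- Any $M\ge d$ polynomials of degree at most $b$ in $d$ variables have at most $(8ebM/d)^d$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995).
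- Suppose that a class of sets has at most $\Pi$ traces on any $2m$ points, and let $P_m$ be the empirical distribution of $m$ independent draws from $P$. With probability at least $1-4\Pi e^{-m\zeta^2/4}$, every set $Q$ in the class satisfies $P_m(Q)\ge P(Q)-\zeta\sqrt{P(Q)}$ (Anthony and Shawe-Taylor, 1993).

For the sets $\{F>u\}$, the first fact gives $\Pi\le(60m)^{2k+1}$. Apply the second with $\zeta=\delta\sqrt{\gamma/k}$. Integrating over $u$ and using Jensen's inequality, we get for all $\mathbf p$ and $f$ simultaneously

$$E_{w_m}F\ge E_{w^*}F-\zeta\sqrt{E_{w^*}F}\ge(1-\delta)E_{w^*}F .$$

Hence $E_{w_m}J\ge(1-\delta)\gamma$. The failure probability is at most $4(60m)^{2k+1}\exp(-m\delta^2\gamma/(4k))$. This is at most $e^{-k}$ for the stated $m$ when $C$ is large enough.

**Part 3.** Put $a=k\sqrt{\ln(2m)/m}$. Call a team with at least two members *small* if its size is at most $a$, and *large* otherwise. Let $u_j$ be the total weight of the columns in which $\{j\}$ is a team. Let $n_j$ be the number of small teams containing $j$. Then $\sum_ju_j\le2$ and $\sum_jn_j\le2ma$. Averaging $u_j/2+n_j/(2ma)$ over $j$, we find a class $j$ with $u_j\le4/k$ and $n_j\le4ma/k$.

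We construct a nonempty set $T$, with $j\notin T$, that meets every small or large team containing $j$. From each such small team take one member other than $j$. There are at most $m$ such large teams, and each has at least $a/2$ members other than $j$. A sample of $\lceil2k\ln(2m)/a\rceil$ independent uniform classes other than $j$ therefore meets all of them with probability at least $1/2$. So we can choose $T$ with

$$|T|\le\frac{4ma}k+\frac{2k\ln(2m)}a+1\le8\sqrt{m\ln(2m)}.$$

Give weight $1$ to each class in $T$, weight $\epsilon$ to $j$, and weight $\epsilon^3$ to all others. Let $f$ be the indicator of $j$. After normalization, its variance is $(1+o(1))\epsilon/|T|$ as $\epsilon\to0$.

Columns without $j$ have $J=0$. If $j\in A$, then in terms of the unnormalized weights,

$$J=\frac{\epsilon^2p(B)}{p(A)p(S)^2}.$$

If $A\ne\{j\}$, then $A$ meets $T$ and $J=O(\epsilon^2)$. If $A=\{j\}$ and $B$ misses $T$, again $J=O(\epsilon^2)$. If $A=\{j\}$ and $B$ meets $T$, then $J\le\epsilon$. The case $j\in B$ is symmetric. Thus $E_wJ\le u_j\epsilon+O(\epsilon^2)$, and

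$$\operatorname{eff}(w)\le u_j|T|\le32\sqrt{m\ln(2m)}/k .$$

## Appendix D. Proof of Theorem 6

Let $\Delta(x,y)=(x-y)^2/(x+y)$, with $\Delta(0,0)=0$. Note that $\Delta(x,y)\ge(\sqrt x-\sqrt y)^2$. We evaluate the information at

$$\bar{\mathbf p}=\frac{\mathbf p+\mathbf q}2,\qquad f_j=\frac{p_j-q_j}{p_j+q_j}.$$

The mean of $f$ under $\bar{\mathbf p}$ is zero, so

$$\operatorname{Var}_{\bar{\mathbf p}}f=\tfrac12\sum_j\Delta(p_j,q_j)\ge\tfrac12H^2(\mathbf p,\mathbf q). \tag{15}$$

Fix a column and write

$$\mu=\mu_{A,B}(\mathbf p),\quad \nu=\mu_{A,B}(\mathbf q),\quad \omega=\frac{p(S)}{p(S)+q(S)},\quad \bar\mu=\omega\mu+(1-\omega)\nu.$$

Then $\bar\mu=\mu_{A,B}(\bar{\mathbf p})$. With means taken under $\bar{\mathbf p}$, we have $f_S=2\omega-1$ and $f_A=2\omega\mu/\bar\mu-1$. Hence $f_A-f_S=2\omega(1-\omega)(\mu-\nu)/\bar\mu$, and similarly for $B$. It follows that

$$J_{A,B}(\bar{\mathbf p},f)=\bar\mu(f_A-f_S)^2+(1-\bar\mu)(f_B-f_S)^2=4\omega^2(1-\omega)^2(\mu-\nu)^2\left(\frac1{\bar\mu}+\frac1{1-\bar\mu}\right).$$

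The Cauchy-Schwarz inequality gives $\omega(1-\omega)(\sqrt\mu+\sqrt\nu)^2\le\bar\mu$. The same holds for the complementary probabilities. Therefore

$$J_{A,B}(\bar{\mathbf p},f)\le4\omega(1-\omega)H^2(\mu,\nu)\le H^2(\mu,\nu). \tag{16}$$

Averaging (16) over $w$ and using (15) proves the theorem.

We record a consequence for Appendix E. Write $\Delta_D=\Delta(p(D),q(D))=2\bar p(D)f_D^2$. By (4) and the first inequality of (16),

$$\Delta_A+\Delta_B-\Delta_S=\big(p(S)+q(S)\big)J_{A,B}(\bar{\mathbf p},f)\le4p(S)H^2(\mu,\nu). \tag{17}$$

## Appendix E. Proof of Theorem 8

Let $\Lambda(x)=\sum_j\min\{p_j,x\}$, and note that $\Lambda(1/n)\ge1/n$. If $\tau>1/3$, then $n<576L^3$. The uniform vector has risk at most $\ln k\le576L^4/n$, which suffices.

Assume now that $\tau\le1/3$, so that $\theta\le1$. Put

$$T=\{j:p_j\ge\tau\},\qquad \epsilon=p(T^c),\qquad \Lambda=\Lambda(\tau)=\tau|T|+\epsilon .$$

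We condition on the current vector $\mathbf q$ and use the notation $\mu,\nu,\Delta_D$ of Appendix D. If a team is empty, we set $H^2(\mu,\nu)=0$. Then (17) remains valid.

**Step 1: one game.** Given the column and $\rho$, the expected decrease of $\mathrm{KL}(\mathbf p\|\mathbf q)$ in step 2(a) is

$$p(S)\left[\mu^2\ln\Big(1+\frac\theta\nu\Big)+(1-\mu)^2\ln\Big(1+\frac\theta{1-\nu}\Big)-\ln(1+\theta)\right]=p(S)\int_0^\theta\psi(u)\,du,$$

where

$$\psi(u)=\frac{\mu^2}{\nu+u}+\frac{(1-\mu)^2}{1-\nu+u}-\frac1{1+u}.$$

We bound $\psi$ in two ways. First, apply to each of its first two terms the inequalities

$$x^2/y\ge(\sqrt x-\sqrt y)^2+2x-y,\qquad (\sqrt x-\sqrt{y+u})^2\ge\tfrac12(\sqrt x-\sqrt y)^2-u.$$

This gives $\psi(u)\ge\frac12H^2(\mu,\nu)-4u$.

Second, drop the first term and apply $x^2/y\ge2x/(1+u)-y/(1+u)^2$ to the second. For $u\le1$, this gives

$$\psi(u)\ge\frac\nu{(1+u)^2}-\frac{2\mu}{1+u}\ge\frac\nu4-2\mu\ge\frac18H^2(\mu,\nu)-3\mu,$$

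because $H^2(\mu,\nu)\le2(\mu+\nu)$. By symmetry, the final bound also holds with $3(1-\mu)$ in place of $3\mu$. The expected decrease is therefore at least

$$\theta\left[\tfrac18p(S)H^2(\mu,\nu)-3\min\{\theta p(S),p(A),p(B)\}\right]. \tag{18}$$

**Step 2: the positive term.** Let $G(\rho)=E_\rho\Delta_S/\rho$, so that $G(1)=0$. A random set of density $\rho'<\rho$ is obtained from one of density $\rho$ by keeping each element with probability $\rho'/\rho$. Since $\Delta$ is convex and homogeneous of degree one, Jensen's inequality shows that $G$ is nonincreasing.

By (17), $E_\rho[p(S)H^2(\mu,\nu)]\ge\frac\rho4\big(G(\rho/2)-G(\rho)\big)$. The resulting integral telescopes:

$$\int\theta\,E_\rho[p(S)H^2(\mu,\nu)]\,\lambda(d\rho)\ge\frac\tau4\left[\int_{\tau/2}^\tau G\,\frac{d\rho}\rho-\int_{1/2}^1G\,\frac{d\rho}\rho+G(\tfrac12)\right]\ge\frac\tau6G(\tau). \tag{19}$$

We claim that

$$G(\tau)\ge\tfrac14H^2(\mathbf p,\mathbf q)-\Lambda. \tag{20}$$

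Since $H^2\le2$, we may assume $\Lambda<1/2$. Then $(1-\tau)^{|T|}\ge1/2$. At density $\tau$, the event $S\cap T=\emptyset$ thus has probability at least $1/2$, and each event $S\cap T=\{j\}$, $j\in T$, has probability at least $\tau/2$.

Let $\phi(x,y)=(\sqrt x-\sqrt y)^2$ and $\epsilon'=q(T^c)$. The function $\phi$ is convex, homogeneous of degree one, and at most $\Delta$. Jensen's inequality on each of these disjoint events gives

$$G(\tau)\ge\frac12\Big[\phi(\epsilon,\epsilon')+\sum_{j\in T}\phi(p_j+\tau\epsilon,\ q_j+\tau\epsilon')\Big].$$

In the sum, each square root has increased by an amount in $[0,\sqrt\tau]$. The $j$th term is therefore at least $\frac12\phi(p_j,q_j)-\tau$. Also, since $\sum_{j\notin T}\phi(p_j,q_j)\le\epsilon+\epsilon'$,

$$\phi(\epsilon,\epsilon')\ge\tfrac12\epsilon'-\epsilon\ge\tfrac12\sum_{j\notin T}\phi(p_j,q_j)-\tfrac32\epsilon .$$

Adding these bounds proves (20).

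**Step 3: the negative term.** If $|S\cap T|\le1$, one team misses $T$, and the minimum in (18) is at most $p(S\setminus T)$. Otherwise it is at most $\theta p(S\cap T)+p(S\setminus T)$. A given class of $T$ lies in $S$ together with another class of $T$ with probability at most $\rho^2|T|$. The $E_\rho$-expectation of the minimum is thus at most $\rho(\epsilon+\theta\rho|T|)$, and

$$\int\theta\,E_\rho\min\{\theta p(S),p(A),p(B)\}\,\lambda(d\rho)\le\tau\Lambda\big(\ln(1/\tau)+3\big). \tag{21}$$

**Step 4: the recursion.** By (18)–(21), step 2(a) decreases $\mathrm{KL}(\mathbf p\|\mathbf q)$ in expectation by at least

$$\frac\tau{Z_k}\left[\frac{H^2(\mathbf p,\mathbf q)}{192}-\Lambda\big(3\ln(1/\tau)+10\big)\right].$$

Step 2(b) increases it by at most $-\ln(1-n^{-2})\le2n^{-2}$.

Before every game we have $q_j\ge1/(kn^2)$ for all $j$. The inequality

$$\mathrm{KL}(\mathbf p\|\mathbf q)\le\big(2+\ln\max_j(p_j/q_j)\big)H^2(\mathbf p,\mathbf q)$$

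of Birgé and Massart (1998) then gives $H^2(\mathbf p,\mathbf q)\ge\mathrm{KL}(\mathbf p\|\mathbf q)/L$. Moreover, $\tau\ge1/n$ by (5), so $3\ln(1/\tau)+10\le8L$.

Let $K_i$ be the expected divergence after $i$ games. Since $\tau/Z_k=192L^2/n$,

$$K_{i+1}\le\Big(1-\frac Ln\Big)K_i+\frac{1536L^3\Lambda}n+\frac2{n^2}.$$

Here $L/n<1$ because $\tau\le1/3$, and $K_0\le\ln k$. Hence

$$K_n\le e^{-L}\ln k+1536L^2\Lambda+\frac2{nL}.$$

The first and last terms are each at most $1/n\le\Lambda(1/n)$. For the middle term, $\Lambda\le n\tau\Lambda(1/n)\le192L^3\Lambda(1/n)$. Since $L=O(\ln(kn))$, the theorem follows.

## Appendix F. Proof of Theorem 9

**Upper bound.** Use the vectors of Appendix B. The mean of $f^{(j)}$ is zero on every team that does not contain $j$, so (13) holds unchanged. Allow empty teams, so that there are exactly $g$ sizes with sum $t$. For $y>0$, concavity on $a\ge0$ bounds the sum over teams by its value at $a=t/g$, which is $(g-1)t^2/(t+gy)$. Integrating over $y$ as before and using (7) gives $\operatorname{eff}(w)c_k\le c_g$.

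**Lower bound.** Put $x=1-1/g$. At density $\rho$, assign the classes independently, each joining any given one of the $g$ teams with probability $\rho/g$ and no team with probability $1-\rho$. Mix the densities by $d\rho/\rho$ on $(0,1)$ and a point mass $\ln g$ at $\rho=1$. Games with fewer than two nonempty teams have $J=0$ and are discarded. The remaining mass is at most $\sum_{t=2}^k1/t+\ln g\le\ln(gk)$.

Now $p(S)J=V(S)-\sum_iV(A_i)$. In (11), the event for $D=A_i$ has probability $(\rho/g)^2(1-\rho)^l(1-\rho/g)^{s-l}$. Hence (12) holds with

$$b_s(\rho)=(s+1)\rho^2(1-\rho)^s-\frac\rho{g-1}\big[(1-\rho/g)^{s+1}-(1-\rho)^{s+1}\big].$$

Direct calculation gives

$$\beta_s=\int_0^1b_s(\rho)\frac{d\rho}\rho=\frac{x^{s+1}}{s+2},\qquad \sum_{s\ge0}\beta_s=c_g,\qquad b_s(1)=\mathbf 1\{s=0\}-\frac{x^s}g .$$

Write $d_N=v_N-v_{N+1}\ge0$, so that $v_0-v_s=\sum_{N<s}d_N$. The continuous part of the mixture contributes

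$$\sum_s\beta_sv_s=c_gv_0-\sum_{N\ge0}d_N\sum_{s>N}\beta_s,$$

and the point mass contributes $\ln g\sum_{N\ge0}d_Nx^{N+1}$. Since

$$\sum_{s>N}\beta_s=x^{N+1}\sum_{i\ge1}\frac{x^i}{N+i+2}\le x^{N+1}\ln g,$$

the total is at least $c_gv_0$. Using $\kappa(S)p(S)\le1$ and normalizing completes the proof.

## Appendix G. Proof of Proposition 10

Order the classes so that $p_1\ge\dots\ge p_k$. For $j<k$, put $T_j=\{j+1,\dots,k\}$, $m_j=p(T_j)$ and $d_j=f_j-f_{T_j}$. Repeated use of (4) gives

$$\operatorname{Var}_{\mathbf p}f=\sum_{j<k}p_j\,\frac{m_j}{p_j+m_j}\,d_j^2. \tag{22}$$

Choose $j$ with probability $p_j$ and set $A=\{j\}$. Put each member of $T_j$ in $B$ independently with probability $\min\{1,p_j/m_j\}$. For $j=k$, let $B$ be empty. We bound the expected information given $j<k$.

If $m_j\le p_j$, then $B=T_j$, and

$$J=\frac{p_jm_j}{(p_j+m_j)^2}d_j^2\ge\frac12\,\frac{m_j}{p_j+m_j}d_j^2.$$

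Otherwise, let $X=p(B)$ and $Y=\sum_{i\in B}p_i(f_j-f_i)$. Then $EX=p_j$ and $EY=p_jd_j$. Since $X$ is a sum of independent terms in $[0,p_j]$, we have $EX^2\le2p_j^2$ and $EX^3\le5p_j^3$. With the convention $0/0=0$, the Cauchy-Schwarz inequality gives

$$EJ=E\frac{p_jY^2}{X(p_j+X)^2}\ge\frac{p_j(EY)^2}{E[X(p_j+X)^2]}\ge\frac{d_j^2}{10}.$$

Averaging over $j$ and comparing with (22) gives $EJ\ge\operatorname{Var}_{\mathbf p}f/10$. Conditioning on $B\ne\emptyset$ produces a code and can only increase $EJ$.
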